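# Optimal Estimates of Relatedness from Independently Obtained Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best generalization guarantee that an algorithm can extract from the descriptions of $n$ independently obtained hypotheses. Our bound holds for any number of tasks, arbitrary sample spaces and randomized learners. On every tuple of hypotheses, it is within an absolute constant factor of every valid bound computable from those descriptions, after a constant-factor change in the failure probability. It strengthens the bounds based on joint compression, and on some tuples its sample complexity stays fixed while theirs grows without limit. For hypotheses drawn from a memoryless source that is symmetric in the tasks, the number of bits saved over optimal compression is given exactly by Wyner's common information.

## 1. Introduction

Related learning tasks can often be learned from fewer examples together than apart (Caruana, 1997). To rely on this, we need evidence of relatedness, and a natural place to look for it is in the hypotheses that the tasks produce separately.

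Suppose, for example, that two learners are trained on independent samples and return the same million-bit classifier. A compressor stores the classifier once, so a compression bound charges each task half a million bits. But the coincidence tells us much more. If those bits had recorded the accidents of one sample, the other learner would hardly have reproduced them. It seems that almost none of them should be charged. We ask what the correct charge is for an arbitrary tuple of hypotheses.

Baxter (2000) bounded the sample complexity of multitask learning by covering numbers. Juba (2006) replaced these with the Kolmogorov complexity $K(\vec h)$ of the independently obtained hypotheses, which a compressor can bound from above. His theorem needs deterministic learners, computable distributions on a finite set, and very many tasks. He left open how to remove these restrictions, whether there are matching lower bounds, and whether compression distances control generalization.

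The restrictions can be removed by the Occam argument of Blumer et al. (1987). The best bounds of this type that we know are those of Zakerinia, Ghobadi and Lampert (2025); see also Zakerinia and Lampert (2025) for unequal sample sizes. With $m$ examples per task, they bound the generalization gap by about $\sqrt{K(\vec h)/(mn)}$. They apply to jointly trained hypotheses too, and so they make no use of independence.

Other work does exploit independence. A prior may be built from data on which it is not evaluated (Ambroladze et al., 2006; Mhammedi et al., 2019), and Mahmud and Ray (2007) measure transfer by conditional Kolmogorov complexity. These ideas suggest charging each hypothesis for its complexity given the others. There are also bounds in terms of the information that a learner extracts from its sample (Russo & Zou, 2016; Xu & Raginsky, 2017; Esposito et al., 2021), including bounds for separately trained learners (Barnes et al., 2022; Sefidgaran et al., 2022). These depend on the unknown distribution of the learners' outputs.

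We consider every product distribution that could plausibly have generated $\vec h$, compute how much overfitting each one permits, and call the largest amount $\Gamma(\vec h)$. Theorem 1 bounds the generalization gap by
$$\Gamma(\vec h)+O\Big(\sqrt{\lg(4/\delta)/(mn)}\Big)$$
with probability $1-\delta$, and extends this uniformly to other hypotheses. Theorem 2 shows that the bound is optimal on every tuple, with a sharp leading constant for large samples. Theorem 3 evaluates $\Gamma$ for memoryless sources. Theorem 4 shows that the gain in sample complexity is unbounded, both over joint compression and over every valid bound that increases with the conditional complexities of the hypotheses. Finally, we show how to obtain some of the gain efficiently, by relaxing Kraft's inequality.

## 2. Preliminaries

We write $\lg$ and $\ln$ for the binary and natural logarithms, and measure entropy in bits. For a tuple $\vec f$ and a set of indices $I$, $f_I$ is the corresponding subtuple, and $f_{-i}$ omits the $i$th entry. The positive integers $n,m,k,t$ are called the *parameters*. Unless we say otherwise, constants do not depend on them.

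### 2.1. Multitask Learning

Let $P_1,\dots,P_n$ be distributions on a measurable space $Z=X\times Y$, and let the loss take values in $[0,1]$. Hypotheses are named by $k$-bit strings, so we put $\mathcal H=\{0,1\}^k$. This covers every finite hypothesis space, and $k$ may be arbitrarily large.

An $(n,m)$-sample has $n$ independent rows, the $i$th consisting of $m$ independent draws from $P_i$. Let $G_i(g)$ be the expected loss of $g\in\mathcal H$ under $P_i$ minus its average loss on row $i$. The *gap* between the true and empirical average errors of $\vec g\in\mathcal H^n$ is
$$\Delta(\vec g)=\mathrm{er}(\vec g)-\widehat{\mathrm{er}}(\vec g)=\frac1n\sum_{i=1}^nG_i(g_i).$$

The hypotheses $\vec h=(h_1,\dots,h_n)$ are *independently obtained* if each $h_i$ is a measurable function of row $i$ and of private randomness. Their law is then a product distribution on $\mathcal H^n$.

### 2.2. Information Theory and Probability

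**Definition 1 (Common information; Wyner, 1975; Liu et al., 2010).** Let $V=(V_1,\dots,V_n)$ take finitely many values. A finite-valued variable $W$ *separates* $V$ if the $V_i$ are independent given $W$. The *common information* $C(V)$ is the minimum of $I(V;W)$ over such $W$.

We use two inequalities of Hoeffding (1963). Let $\hat a$ be an average of $N$ independent $[0,1]$-valued variables, and let $a=\mathbb E\hat a$. For all real $\lambda$ and $u$,
$$\mathbb Ee^{\lambda(a-\hat a)}\le e^{\lambda^2/(8N)},\qquad \Pr[\hat a<a,\ N\,\mathrm{kl}(\hat a\|a)>u]\le e^{-u}.\tag{1}$$
Here $\mathrm{kl}(\hat a\|a)\ge2(a-\hat a)^2$ is the binary relative entropy in nats.

For the sharp constant in our lower bound, we use Tusnády's inequality (Bretagnolle & Massart, 1989; Carter & Pollard, 2004). If $\zeta$ is standard normal and $B\sim\mathrm{Bin}(m,1/2)$ is its quantile transform, then
$$|B-m/2-\zeta\sqrt m/2|\le1+\zeta^2/8.\tag{2}$$
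We also use the standard facts that the maximum $\zeta_r$ of $r$ independent standard normals has $\mathbb E\zeta_r\ge\sqrt{2\ln r}-O(1)$ and $\mathbb E\zeta_r^2\le2\ln r+1$.

### 2.3. Kolmogorov Complexity

We write $K(x\mid y)$ for conditional prefix complexity (Li & Vitányi, 1997). The parameters are always supplied to the universal machine for free. Up to an additive constant, this can only lower complexities.

A function is *upper* (*lower*) *semicomputable* if an algorithm can approximate it from above (below). Kraft's inequality gives $\sum_x2^{-K(x\mid y)}\le1$. The Coding Theorem says that if $\nu\ge0$ is lower semicomputable and $\sum_x\nu(x\mid y)\le1$ for all $y$, then $K(x\mid y)\le-\lg\nu(x\mid y)+O(1)$.

**Definition 2 (Explanation).** Put $D=n2^{k+t}$. A *model* is a product distribution $Q=Q_1\times\dots\times Q_n$ on $\mathcal H^n$ in which every $Q_i(f)$ is a multiple of $1/D$. A model *explains* $\vec f$ if $Q(\vec f)>0$ and
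$$K(\vec f\mid Q)\ge\lg\frac1{Q(\vec f)}-t.$$

This says that $\vec f$ has randomness deficiency at most $t$ under $Q$. The notion belongs to algorithmic statistics (Gács et al., 2001), and randomness with respect to a class of distributions goes back to Martin-Löf and Levin (see Bienvenu et al., 2011).

There are finitely many models, and the point mass at $\vec f$ always explains $\vec f$. Any product distribution can be *rounded* to a model by changing each mass of each factor by at most $1/D$. This moves each factor by at most $2^{-t}/n$ in total variation. The next lemma is standard.

**Lemma 1.**

1. *The tuples that a model $Q$ does not explain have $Q$-measure at most $2^{-t}$.*
2. *Let the sets $A(Q,j)\subseteq\mathcal H^n$ be enumerable by one algorithm from the parameters, $Q$, and an integer $j\ge1$. There is a constant $c_A$ such that, if $Q$ explains some member of $A(Q,j)$, then $Q(A(Q,j))\ge2^{-t-c_A}j^{-4}$.*

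*Proof.* An unexplained tuple has $Q(\vec f)\le2^{-t-K(\vec f\mid Q)}$, so part 1 follows from Kraft's inequality.

For part 2 and an integer $v\ge1$, let $A_v(Q,j)$ be the part of $A(Q,j)$ enumerated before its $Q$-measure would exceed $2^{-t-v}$. The function
$$\nu(\vec f\mid Q)=\sum_{j,v\ge1}\frac{2^{t+v}Q(\vec f)}{4j^2v^2}\,\mathbf 1\{\vec f\in A_v(Q,j)\}$$
is lower semicomputable and sums to at most one. Suppose that $Q(A(Q,j))\le2^{-t-v}$ and that $Q$ explains a member of this set. The Coding Theorem gives $v\le2\lg j+2\lg v+O(1)$. Hence $v\le4\lg j+O(1)$. □

## 3. Multitask Sample Complexity Bounds

### 3.1. Juba's Bound

Theorem 3 of Juba (2006) assumes a finite $Z$, computable $P_i$, deterministic learners, and $n\ge8192\ln^2|Z|/(\varepsilon^4\delta)$. It also requires
$$m\ge\max\Big\{\frac{32\ln2}{\varepsilon^2n}\Big(K(\vec h)+\lg\frac2\delta+2\max\Big\{\lg\frac4\delta,K(\vec Q_m)\Big\}+O(1)\Big),\ \frac{16}{\varepsilon^2}\Big\},$$
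where $\vec Q_m$ is the law of $\vec h$. The conclusion is that, with probability at least $1-\delta$, every $\vec g$ with $K(\vec g)\le K(\vec h)$ has $\Delta(\vec g)\le\varepsilon$.

The Occam bound (Zakerinia et al., 2025) gives this conclusion under weaker conditions. By (1) and Kraft's inequality, with probability at least $1-2^{-t}$,
$$\Delta(\vec g)\le\sqrt{\frac{(K(\vec g)+t)\ln2}{2mn}}\qquad\text{for all }\vec g\in\mathcal H^n.\tag{3}$$
This is the bound we must improve.

### 3.2. Kolmogorov Complexity Bounds

We first ask how much an output of probability $q$ can bias a sample. For $0\le q\le1$, define
$$\beta(q)=\min\Big\{1,\sqrt{\frac{\ln(1/q)}{2m}}\Big\},\qquad
\psi(q)=\begin{cases}\beta(q)&q\le1/2,\\[2pt]\frac{1-q}{q}\,\beta(1-q)&q>1/2.\end{cases}$$
We have $\psi\le\beta$. Indeed, $u\ln(1/u)/(1-u)$ increases on $(0,1)$, so $(1-q)^2\ln\frac1{1-q}\le q^2\ln\frac1q$ for $1/2<q<1$.

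**Lemma 2.** *Let $G=\pm G_i(g)$ for a fixed $g$, and let $A$ be an event of probability $q>0$. For every $\lambda>0$,*
$$\mathbb E[e^{\lambda G}\mid A]\le\exp\Big(\lambda\psi(q)+\frac{\lambda^2}{4m}\Big).$$

*Proof.* The case $q=1$ follows from (1), so assume $q<1$. Put $b=\sqrt{\ln(1/q)/(2m)}$ and $r=1+4mb/\lambda$. By Jensen's inequality and (1),
$$\mathbb E[e^{\lambda G}\mid A]\le\big(q^{-1}\mathbb Ee^{r\lambda G}\big)^{1/r}\le\exp\Big(\frac{2mb^2}r+\frac{r\lambda^2}{8m}\Big)\le\exp\Big(\lambda b+\frac{\lambda^2}{8m}\Big).$$
Since $G\le1$, we may replace $b$ by $\beta(q)$. This settles $q\le1/2$. Letting $\lambda\to0$ and using both signs also gives $|\mathbb E[G\mid A]|\le\beta(q)$, for every $q$.

For $q>1/2$, put $\eta=1-q$ and $u=\lambda^2/(8m)$. The last observation gives $\mathbb E[e^{\lambda G}\mid A^c]\ge1-\lambda\beta(\eta)$. Therefore
$$\mathbb E[e^{\lambda G}\mid A]\le\frac{e^u-\eta+\eta\lambda\beta(\eta)}q=1+\frac{e^u-1}q+\lambda\psi(q)\le e^{2u}+\lambda\psi(q)\le e^{2u+\lambda\psi(q)}.\qquad\square$$

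For a product distribution $Q$, put
$$\Psi_Q(\vec f)=\frac1n\sum_{i=1}^n\psi(Q_i(f_i)).$$

**Claim 1.** *Let $\vec h$ be independently obtained with law $Q$, and let $Q(\vec f)>0$. For every fixed $\vec g$, every $u\ge0$, and either sign,*
$$\Pr[\pm\Delta(\vec g)>\Psi_Q(\vec f)+u\mid\vec h=\vec f]\le e^{-mnu^2}.$$
*Consequently, $\mathbb E[\Delta(\vec g)^2\mid\vec h=\vec f]\le2\Psi_Q(\vec f)^2+4/(mn)$.*

*Proof.* Each event $h_i=f_i$ involves only row $i$ and its private randomness, so the rows remain independent given $\vec h=\vec f$. By Lemma 2, the conditional expectation of $e^{\pm\lambda\Delta(\vec g)}$ is at most $\exp(\lambda\Psi_Q(\vec f)+\lambda^2/(4mn))$. Apply Markov's inequality with $\lambda=2mnu$. Integrating the two tails bounds the conditional second moment of $(|\Delta(\vec g)|-\Psi_Q(\vec f))_+$ by $2/(mn)$, which gives the last statement. □

We do not know $Q$, but we know that it is likely to explain what we observe.

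**Definition 3 (Plausible bias).** $\Gamma(\vec f)=\max\{\Psi_Q(\vec f): Q\text{ is a model that explains }\vec f\}$.

**Theorem 1.** *Let $P_1,\dots,P_n$ be arbitrary, let $\vec h$ be independently obtained, let $0<\delta<1$, and put $t=\lceil\lg(4/\delta)\rceil$. With probability at least $1-\delta$, every $\vec g\in\mathcal H^n$ satisfies*
$$\Delta(\vec g)\le\min\left\{\sqrt{\frac{(K(\vec g)+t)\ln2}{2mn}},\ \ \Gamma(\vec h)+\sqrt{\frac{(K(\vec g\mid\vec h)+t)\ln2}{mn}}\right\}.\tag{4}$$
*Also, with probability at least $1-\delta$,*
$$\Delta(\vec h)\le\varepsilon^*_t(\vec h):=\min\Big\{1,\ \Gamma(\vec h)+\sqrt{t/(mn)}\Big\}.\tag{5}$$

*Proof.* Round the law of $\vec h$ to a model $Q$. Using a maximal coupling and more private randomness, learner $i$ can turn $h_i$ into a hypothesis $h_i'$ with law $Q_i$ and $\Pr[h'_i\ne h_i]\le2^{-t}/n$. Thus $\vec h'$ is independently obtained with law $Q$.

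Put $u(\vec g,\vec f)=\sqrt{(K(\vec g\mid\vec f)+t)\ln2/(mn)}$. Each of the following events has probability at most $2^{-t}$:

1. $\vec h'\ne\vec h$.
2. $Q$ does not explain $\vec h'$, by Lemma 1.
3. Inequality (3) fails.
4. Some $\vec g$ has $\Delta(\vec g)>\Psi_Q(\vec h')+u(\vec g,\vec h')$.

For the fourth event, condition on $\vec h'=\vec f$. Claim 1 bounds its conditional probability by $\sum_{\vec g}2^{-K(\vec g\mid\vec f)-t}\le2^{-t}$.

Outside these events, $\vec h'=\vec h$ and $\Psi_Q(\vec h)\le\Gamma(\vec h)$, which gives (4). For (5), use only $\vec g=\vec f$ and $u=\sqrt{t/(mn)}$ in the fourth event. □

The first term of (4) retains Juba's conclusion. The second term is the improvement. It also covers hypotheses derived from $\vec h$ by further joint training, at the price of describing the changes.

**Proposition 1.** *The function $\Gamma$ is upper semicomputable, and there is a constant $c$ such that*
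$$\Gamma(\vec f)\le\sqrt{\frac{(K(\vec f)+t+c)\ln2}{2mn}},\tag{6}$$
$$\Gamma(\vec f)\le\frac1n\sum_{i=1}^n\sqrt{\frac{(K(f_i\mid f_{-i})+t+\lg n+c)\ln2}{2m}}.\tag{7}$$

*Proof.* Start with all models, and discard each one when it is found not to explain $\vec f$. The maximum of $\Psi_Q(\vec f)$ over the remaining models decreases to $\Gamma(\vec f)$.

Let $Q$ explain $\vec f$. Then $\sum_i\lg(1/Q_i(f_i))\le K(\vec f)+t+c$. So (6) follows from $\psi\le\beta$ and the Cauchy–Schwarz inequality. For (7), apply the Coding Theorem to
$$\nu(\vec f\mid Q)=\frac1n\sum_i2^{-K(f_i\mid f_{-i})}\prod_{j\ne i}Q_j(f_j).$$
With Definition 2, this gives $\lg(1/Q_i(f_i))\le K(f_i\mid f_{-i})+t+\lg n+c$ for every $i$. □

Bound (7) is what one gets by using the other hypotheses as a prior. It handles our opening example. For two tasks, it bounds the gap in terms of the information distance $\max\{K(h_1\mid h_2),K(h_2\mid h_1)\}$ of Bennett et al. (1998). Section 3.4 shows that $\Gamma$ can be far smaller than both (6) and (7).

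### 3.3. Lower Bounds

We now compare (5) with every other way of obtaining a bound from $\vec h$. We require a competitor to be valid only in Juba's restricted setting.

**Definition 4 (Certificate).** Fix $n,m,k$. A function $\varepsilon:\mathcal H^n\to[0,\infty)$ is *$\delta$-sound* if $\Pr[\Delta(\vec h)>\varepsilon(\vec h)]\le\delta$ in every binary classification problem with a finite $X$, rational $P_i$, zero-one loss, any assignment of classifiers to strings, and $\vec h$ independently obtained by deterministic learners. A *certificate* is a family $\varepsilon_s(\vec f)$, upper semicomputable in $(n,m,k,s,\vec f)$, such that each $\varepsilon_s$ is $2^{-s}$-sound.

Every compressor yields a certificate through the Occam bound. By Theorem 1 and Proposition 1, $\varepsilon^*_{s+2}$ is a certificate too.

All our lower bounds use a single problem. Inputs are uniform on $\{0,1\}^{\mathcal H}$, every label is $0$, and hypothesis $f$ outputs coordinate $f$ of its input. Every hypothesis has true error $1/2$, so a learner can compute the gaps on its own row. The gaps $G_i(f)$ are independent copies of
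$$G=\frac1{2m}\sum_{j=1}^m\sigma_j,$$
where the $\sigma_j$ are independent uniform signs.

Soundness extends to randomized learners on this problem. To see this, append $b$ uniform bits to each input, which the hypotheses ignore. A deterministic learner can use them to simulate a randomized one, with an error in total variation that tends to zero as $b\to\infty$. The bound $\delta$ survives the limit.

**Lemma 3.** *For $0<q<1$, $\Pr[G\ge\beta(q)/8]\ge q/16$.*

*Proof.* Let $j=\min\{m,\lceil\log_{16}(1/q)\rceil\}$, and split the signs into $j$ blocks of size at least $m/(2j)$. A sum of $b$ signs has fourth moment at most $3b^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt b/2$ with probability at least $3/32$. This happens in every block with probability at least $16^{-j}\ge q/16$, and then $G\ge\sqrt{j/(32m)}$. Finally, $j/m\ge\beta(q)^2/2$. □

The next lemma shows that the bias allowed by Lemma 2 really occurs. It can be realized for all outputs at once, while the law of the output is prescribed exactly.

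**Lemma 4.** *There is an absolute constant $C_0$ such that the following hold for every model $Q$.*

1. *There are independently obtained $\vec h$ with law $Q$ such that, whenever $Q(\vec f)>0$,*
$$\mathbb E[\Delta(\vec h)\mid\vec h=\vec f]\ge\Psi_Q(\vec f)/560.$$
2. *If $0<\gamma<1$ and $m\ge\gamma^{-2}\ln D$, the same statement holds with right side $(1-\gamma/2)\Psi_Q(\vec f)-(C_0-1)/\sqrt m$.*

*Proof.* It suffices to treat one task $i$. Let $\varphi$ be the quantile function of $G$. By randomizing within the atoms of $G$, the learner can construct independent uniform variables $U_f\in(0,1)$ with $G_i(f)=\varphi(U_f)$.

*First learner.* Output the $f$ in the support of $Q_i$ that maximizes $U_f^{1/Q_i(f)}$. This is the familiar exponential race, as used for example by Li and El Gamal (2018). Fix $f$ and put $q=Q_i(f)$. Given $U_f=u$, it wins with probability $u^{(1-q)/q}$. So $f$ wins with probability $q$, and given that it wins, $U_f$ has distribution function $u^{1/q}$.

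The conditional mean of $G_i(f)$ is therefore at least $\mu_r$, the expected maximum of $r=\lfloor1/q\rfloor$ independent copies of $G$. Put $\pi(u)=\Pr[G>u]$. By symmetry,
$$\mu_r=\int_0^\infty\big(1-(1-\pi(u))^r-\pi(u)^r\big)\,du\ge0.$$
Suppose $q\le1/2$, so that $r\ge2$ and $1/2\le rq\le1$. The integrand increases with $\pi\in[0,1/2]$ and is at least $r\pi(1-\pi)^{r-1}$, which exceeds $1/35$ at $\pi=q/16$. Lemma 3 gives $\pi(u)\ge q/16$ for $u<\beta(q)/8$. Hence $\mu_r\ge\psi(q)/280$.

*Second learner.* If no hypothesis has mass strictly between $1/2$ and $1$, sample from $Q_i$ without looking at the data. Otherwise, let $f^*$ have mass $q=1-\eta\in(1/2,1)$. Output $f^*$ if $U_{f^*}>\eta$. If not, sample from $Q_i$ conditioned on avoiding $f^*$, using fresh randomness.

The output has law $Q_i$, and each output other than $f^*$ has conditional mean gap zero. We have $\varphi\le0$ on $(0,\eta)$. By Lemma 3 and symmetry, $\varphi\le-\beta(\eta)/8$ on $(0,\eta/16)$. Since $\varphi$ has mean zero, the conditional mean gap of $f^*$ is
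$$-\frac1q\int_0^\eta\varphi(u)\,du\ge\frac{\eta\beta(\eta)}{128q}=\frac{\psi(q)}{128}.$$

Choose between the two learners by a fair coin. Their output laws agree, so the coin is still fair given the output. This proves part 1.

For part 2, use the first learner alone. Since $q\ge1/D$, we have $b:=\sqrt{\ln(1/q)/(2m)}\le\gamma$. From (2) and $1/(2q)\le r\le1/q$,
$$\mu_r\ge\frac{\mathbb E\zeta_r}{2\sqrt m}-\frac{1+\mathbb E\zeta_r^2/8}m\ge b-\frac{b^2}2-\frac{O(1)}{\sqrt m}\ge\Big(1-\frac\gamma2\Big)\psi(q)-\frac{O(1)}{\sqrt m}.\qquad\square$$

This yields necessary conditions on any sound bound, computable or not.

**Lemma 5.** *Let $\varepsilon$ be $\delta$-sound with $\delta\le1/64$, and let $Q$ be a model.*

1. *If $u\ge1$ and $\delta\le2^{-u-5}$, then $\varepsilon\ge\frac1{14}\min\{1,\sqrt{u/(mn)}\}$ everywhere.*
2. *$Q\{\Psi_Q>1120\,\varepsilon\}\le2^{22}\delta$.*
3. *If $0<\gamma<1$ and $m\ge\gamma^{-2}\ln D$, then $Q\{\varepsilon<(1-\gamma)\Psi_Q-C_0/\sqrt m\}\le8\delta/\gamma^2$.*

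*Proof.* For part 1, let the learners output a fixed tuple. Apply Lemma 3 with $q=2^{-u}$ and with $mn$ in place of $m$.

For the other parts, let $T$ be a real variable with $\mathbb ET>a\ge0$. Applying Cauchy–Schwarz to $\mathbb ET\le a+\mathbb E[T\mathbf 1\{T>a\}]$ gives
$$\Pr[T>a]\ge(\mathbb ET-a)^2/\mathbb ET^2.$$
Take the learners of Lemma 4, condition on $\vec h=\vec f$, and put $T=\Delta(\vec h)$, $a=\varepsilon(\vec f)$ and $\Psi=\Psi_Q(\vec f)$. By Claim 1, $\mathbb ET^2\le2\Psi^2+4/(mn)$.

On the set in part 2, part 1 with $u=1$ gives $\Psi\ge80/\sqrt{mn}$, so $\mathbb ET^2\le3\Psi^2$. Also $\mathbb ET-a\ge\Psi/1120$. The bound thus fails with conditional probability at least $1/(3\cdot1120^2)>2^{-22}$.

On the set in part 3, $\mathbb ET-a\ge\gamma\Psi/2+1/\sqrt m$. The bound thus fails with conditional probability at least $\gamma^2/8$.

In each case the total probability of failure is at most $\delta$, which proves the claim. □

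A statement about most tuples under every model now becomes a statement about every tuple.

**Theorem 2.** *For every certificate $\varepsilon$ there is a constant $c$ such that, for all $n,m,k,t$ and all $\vec f\in\mathcal H^n$,*
$$\varepsilon^*_t(\vec f)\le1134\,\varepsilon_{t+c}(\vec f).$$
*Moreover, for every rational $\gamma\in(0,1)$ there is a constant $c'$, depending on $\gamma$ and the certificate, such that whenever $m\ge\gamma^{-2}(k+t+\lg n)$,*
$$\varepsilon_{t+c'}(\vec f)\ge(1-\gamma)\Gamma(\vec f)-C_0/\sqrt m.$$

*Proof.* The sets $A(Q,j)=\{\vec f:\Psi_Q(\vec f)>1120\,\varepsilon_{t+j}(\vec f)\}$ are uniformly enumerable, because $\varepsilon$ is upper semicomputable. For $j\ge5$, Lemma 5 gives $Q(A(Q,j))\le2^{22-t-j}$.

Choose an integer $c\ge5$ with $2^{22-c}<2^{-c_A}c^{-4}$. By Lemma 1, no model $Q$ explains a member of $A(Q,c)$. Hence $\Gamma\le1120\,\varepsilon_{t+c}$ everywhere. Adding part 1 of Lemma 5, with $u=t$, gives the first statement. The second follows in the same way from the sets in part 3. □

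The factor 1134 is the same for every competitor. Only the shift in confidence depends on the competitor. Some such dependence is unavoidable, since a compressor may have any one tuple built into it.

### 3.4. The Gain over Compression

We first evaluate $\Gamma$ on typical outputs of a memoryless source. View $\vec f$ as an $n\times k$ binary matrix, with one row for each hypothesis. For a random column $V\in\{0,1\}^n$, put
$$\rho(V)=\sup_{W\text{ separates }V}\ \frac1n\sum_{i=1}^n\sqrt{H(V_i\mid W)}.$$

**Theorem 3.** *Fix $n$ and $V$, and let the columns of $\vec f$ be independent copies of $V$. Let $k\to\infty$ with $m\ge k$, $t\to\infty$ and $t=o(k)$. Then*
$$\sqrt{\frac{2m}{k\ln2}}\;\Gamma(\vec f)\to\rho(V)\quad\text{in probability.}$$
*If $V$ is exchangeable, then $n\rho(V)^2=H(V)-C(V)$.*

For exchangeable $V$, the quantity $K(\vec f)\approx kH(V)$ in (3) is thus replaced by $k(H(V)-C(V))$.

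*Proof. Lower bound.* Fix a separating $W$. Generate $\vec f$ by first drawing independent copies $w=(w_1,\dots,w_k)$ of $W$, and then drawing each column given its copy. Given $w$, the rows are independent, with some law $Q^w$. By the law of large numbers, $k^{-1}\lg(1/Q_i^w(f_i))\to H(V_i\mid W)$.

Round $Q^w$ to a model $Q$. By Lemma 1, $Q$ explains $\vec f$ with probability at least $1-2^{1-t}$. Since $1/D\le2^{-k}$,
$$\lg\frac1{Q_i(f_i)}\ge\min\Big\{k,\lg\frac1{Q^w_i(f_i)}\Big\}-1.$$
The lower bound follows, using $H(V_i\mid W)\le1$, $m\ge k$ and $\psi\ge\beta-1/\sqrt m$.

*Upper bound.* It suffices to consider deterministic matrices whose column frequencies converge to the law of $V$. Let $Q$ attain $\Gamma(\vec f)$, and put $a_i=\lfloor\lg(1/Q_i(f_i))\rfloor\le\lg D$. Let $A$ be the set of matrices $\vec y$ that have the same column frequencies as $\vec f$ and satisfy $Q_i(y_i)\le2^{-a_i}$ for all $i$. Given $Q$, this set is specified by $O(\lg k)$ bits, since $n$ is fixed. Lemma 1 gives
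$$\kappa:=\lg(1/Q(A))\le t+O(\lg k)=o(k).$$

Let $F$ have law $Q(\cdot\mid A)$, with rows $F_i$. Writing KL for relative entropy in bits,
$$\kappa=\mathrm{KL}(P_F\|Q)=\Big(\sum_iH(F_i)-H(F)\Big)+\sum_i\mathrm{KL}(P_{F_i}\|Q_i).$$
All terms are nonnegative. So $\sum_iH(F_i)\le H(F)+\kappa$ and $H(F_i)\ge a_i-\kappa$.

We now follow Wyner's converse argument. Choose a column index $J$ uniformly and independently. Let $V'$ be column $J$ of $F$, and let $W'$ consist of $J$ and all earlier columns. The law of $V'$ is given by the column frequencies of $\vec f$. The chain rule gives $kH(V'\mid W')=H(F)$ and $kH(V'_i\mid W')\le H(F_i)$. Thus
$$H(F)\le k\sum_iH(V'_i\mid W')\le\sum_iH(F_i)\le H(F)+\kappa.$$
It follows that
$$\sum_iH(V_i'\mid W')-H(V'\mid W')\le\kappa/k,\qquad a_i\le kH(V_i'\mid W')+2\kappa.\tag{8}$$

Represent $W'$ by the law of the random distribution $P_{V'\mid W'}$. This is a measure on a fixed compact simplex, so every subsequence has a weakly convergent subsequence. Any limit averages to the law of $V$. By continuity of entropy and the first inequality in (8), it is supported on product distributions. By Carathéodory's theorem, we may make its support finite while preserving its average and the $n$ conditional entropies. It then defines a separating $W$. The second inequality in (8), with $\psi\le\beta$, gives the upper bound.

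Finally, a separating $W$ has $\sum_iH(V_i\mid W)=H(V)-I(V;W)$. Cauchy–Schwarz gives $n\rho(V)^2\le H(V)-C(V)$. If $V$ is exchangeable, take a $W$ attaining $C(V)$, permute the coordinates of $V$ at random, and append the permutation to $W$. This makes the $n$ conditional entropies equal and gives equality. □

For example, suppose the rows record which features the hypotheses use, and no two hypotheses share a feature. Let $V$ be zero with probability $1/2$, and each unit vector with probability $1/(2n)$. A product distribution on these columns has at most one nonconstant coordinate, so $H(V)-C(V)\le1$. Equality is attained by letting $W$ choose a coordinate and filling it with a fair bit. On the other hand,
$$H(V)=1+\tfrac12\lg n,\qquad\sum_iH(V_i\mid V_{-i})\ge\tfrac12\lg(n+1).$$
So Theorem 1 asymptotically needs fewer examples than either (6) or (7), by a factor of at least $\frac12\lg n$.

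In general, the gain is unbounded even for a fixed number of tasks. Our construction is in the spirit of the incidence examples of mutual information that cannot be extracted (Chernov et al., 2002).

**Theorem 4.** *Let $n\ge2$, and let $k$ be a multiple of $n^2$. There is a nonempty set $R\subseteq\mathcal H^n$, depending only on $n$ and $k$, such that every $\vec f\in R$ has*
$$\Gamma(\vec f)\le\frac1n+n\sqrt{\frac{t+4\lg n+O(1)}m},$$
*while at least half of the tuples in $R$ satisfy*
$$K(f_I\mid f_J)\ge(|I|-\tfrac12)k-O(n)\quad\text{for all disjoint }I,J\text{ with }I\ne\emptyset.\tag{9}$$

*Proof.* Put $s=n^2$ and $a=k/s$. Identify $\mathcal H$ computably with the field $\mathbb F_{2^k}$, and let $N$ be the norm onto $\mathbb F_{2^a}$. We use the norm-graph theorem of Kollár, Rónyai and Szabó (1996): for distinct $y_1,\dots,y_s$ and any $b$, at most $s!$ elements $y$ satisfy $N(y+y_j)=b$ for all $j$.

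The array $(N(f_i+f_{i'}))_{i<i'}$ takes at most $2^{k/2}$ values. Let $(b_{ii'})$ be the first of its most frequent values, and let $R$ be the set of tuples that produce it. Then $R$ is computable from $n$ and $k$, and $|R|\ge2^{nk-k/2}$. At least half of its members have $K(\vec f)\ge nk-k/2-1$. These satisfy (9), because
$$K(\vec f)\le(n-|I|)k+K(f_I\mid f_J)+O(n).$$

Fix a model $Q$ and $\theta>0$, and call $f_i$ *light* if $Q_i(f_i)\le\theta$. Fix $i<i'$, and let $\mu$ and $\nu$ be the restrictions of $Q_i$ and $Q_{i'}$ to their light elements. Put $B_y=\{y':N(y+y')=b_{ii'}\}$. By Hölder's inequality,
$$\Big(\sum_y\mu(y)\nu(B_y)\Big)^s\le\sum_y\mu(y)\nu(B_y)^s=\sum_{y_1,\dots,y_s}\mu\{y:y_1,\dots,y_s\in B_y\}\prod_{j=1}^s\nu(y_j).$$
Terms with a repeated $y_j$ contribute at most $\binom s2\theta$. The others contribute at most $s!\,\theta$. The total is at most $s^s\theta$. Summing over pairs, the tuples in $R$ with at least two light entries have $Q$-measure at most $n^2s\,\theta^{1/s}$.

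Let $A(Q,j)$ be this set for $\theta=(2^{-t-j}n^{-4})^s$, so that $Q(A(Q,j))\le2^{-t-j}$. By Lemma 1, for a large enough constant $j$, no $Q$ explains a member of $A(Q,j)$. So if $Q$ explains $\vec f\in R$, at most one entry of $\vec f$ is light. That entry has $\psi\le1$. Each of the others has $\psi\le\beta(\theta)\le n\sqrt{(t+j+4\lg n)/m}$. □

Take $n=\lceil3/\varepsilon\rceil$. When the learners return a tuple in $R$, Theorem 1 certifies a gap of at most $\varepsilon$ from
$$m=O\Big(\varepsilon^{-4}\lg\frac{2}{\varepsilon\delta}\Big)$$
examples per task, *however large $k$ is*. On tuples satisfying (9), bounds (3), (6) and (7) all need $m=\Omega(k/\varepsilon^2)$.

No other monotone use of conditional complexities removes the dependence on $k$. Suppose a $2^{-23}$-sound bound is a nondecreasing function of the complexities in (9). Let $Q$ be uniform on the tuples whose strings are zero after their first $\lfloor k/4\rfloor$ bits. For large $k$, each of these complexities is smaller on every such tuple than on any tuple satisfying (9). If $m\le k/20$, then $\Psi_Q=1$, so by Lemma 5 the bound is at least $1/1120$ somewhere on the support of $Q$. By monotonicity, it is at least $1/1120$ on every tuple satisfying (9).

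### 3.5. Adapting the Bounds for Estimation

Any upper bound on $\Gamma$ may be used in Theorem 1. An ordinary compressor provides one through (6) or (7). So does a test for membership in $R$, which takes polynomial time once the field and the array $(b_{ii'})$ are fixed.

There is also a general recipe with no unspecified constants. It gives the relative-entropy form of the bound, which is sharper when the empirical error is small. For $p\ge1$, call $L:\mathcal H^n\to\mathbb R\cup\{\infty\}$ a *length of order $p$* if
$$\sum_{\vec f:\,Q(\vec f)>0}Q(\vec f)^{1-1/p}\,2^{-L(\vec f)/p}\le1\quad\text{for every product distribution }Q.\tag{10}$$
For $p=1$ this is Kraft's inequality. For $n=p=2$, it bounds the spectral norm of the matrix $(2^{-L(f_1,f_2)/2})$ by one, whereas Kraft's inequality bounds its Frobenius norm. The following argument is close to those of Esposito et al. (2021).

**Proposition 2.** *Let $\vec h$ be independently obtained, and let $L$ be a length of order $p$. For each $\vec f$, let $\ell(\cdot\mid\vec f)$ be the length function of a prefix code. With probability at least $1-\delta$, every $\vec g$ with $\Delta(\vec g)>0$ satisfies*
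$$\mathrm{kl}\big(\widehat{\mathrm{er}}(\vec g)\,\|\,\mathrm{er}(\vec g)\big)\le\frac{\big(L(\vec h)+\ell(\vec g\mid\vec h)+p\lg(1/\delta)\big)\ln2}{mn}.$$

*Proof.* Let $Q$ be the law of $\vec h$. Let $B_{\vec f}$ be the event that the conclusion fails when $\vec h$ is replaced by the fixed tuple $\vec f$. By (1) and Kraft's inequality, $\Pr[B_{\vec f}]\le\delta^p2^{-L(\vec f)}$. Hence
$$\Pr[\vec h=\vec f,\ B_{\vec f}]\le\min\{Q(\vec f),\delta^p2^{-L(\vec f)}\}\le\delta\,Q(\vec f)^{1-1/p}2^{-L(\vec f)/p}.$$
Sum over the support of $Q$ and apply (10). □

Here is an example that can be evaluated in linear time. Let $n=2$, $0<\tau\le1/2$ and $p=1+1/\tau$. For two strings at Hamming distance $d$, put
$$L=2k-p\big((k-d)\lg(1+\tau)+d\lg(1-\tau)\big).$$
The two-function hypercontractive inequality (O'Donnell, 2014) says that $\mathbb E[\phi_1(x)\phi_2(y)]\le\|\phi_1\|_{1+\tau}\|\phi_2\|_{1+\tau}$ for uniform $\tau$-correlated strings $x,y$, with norms taken under the uniform distribution. With $\phi_i=Q_i^{1/(1+\tau)}$, this is exactly (10).

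At distance $d=(1-\alpha)k/2$, we get $L=(2-\alpha\lg e+O(\tau))k$. For small $\tau$, the saving is therefore linear in the correlation $\alpha$. On a typical pair at this distance, compression saves only $O(\alpha^2k+\lg k)$ bits.

Finally, we may choose clusters of tasks after seeing the data. Unlike Juba's Corollary 4, the following places no lower limit on their size.

**Corollary 1.** *In the setting of Theorem 1, with probability at least $1-\delta$, every nonempty $S\subseteq\{1,\dots,n\}$ and every $\vec g\in\mathcal H^S$ satisfy*
$$\frac1{|S|}\sum_{i\in S}G_i(g_i)\le\max_{Q\text{ explains }\vec h}\ \frac1{|S|}\sum_{i\in S}\psi(Q_i(h_i))+\sqrt{\frac{(K(S,\vec g\mid\vec h)+t)\ln2}{m|S|}}.$$

*Proof.* The proof of Claim 1 applies to the rows in $S$, with $|S|$ in place of $n$. In the fourth event of the proof of Theorem 1, take the union over pairs $(S,\vec g)$. □

## 4. Discussion

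The charge for independently obtained hypotheses is set by how much of them could have been produced by independent noise. Theorem 1 shows that this charge suffices, and Theorem 2 shows that no algorithm reading the descriptions can do essentially better. Joint compression and compression distances both give upper estimates of it. Theorems 3 and 4 show that both can miss evidence of relatedness, since a relation among the hypotheses may prevent them from varying independently without making any of them easy to describe.

Our optimality theorem concerns bounds on the gap $\Delta(\vec h)$ that depend on the descriptions and the parameters. A method that also uses the sample, the empirical errors or the structure of the hypothesis class can do better, as Proposition 2 does at small empirical error. A large value of $\Gamma$ therefore shows that the descriptions cannot certify generalization. It does not show that training the tasks together is harmful.

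The search that approximates $\Gamma$ is far from practical, and the tuples of Theorem 4 are artificial. We do not know how much of the gain is available efficiently for hypotheses such as trained networks. Lengths of higher order, designed for particular representations, seem a good place to start.
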